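\documentclass{amsart}
\usepackage{bm, amssymb, mathtools, booktabs, hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{nts}[thm]{Notation}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\DeclarePairedDelimiter\size\lvert\rvert
\newcommand{\BB}[1]{\mathfrak{B}(#1)}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KK}{\bm{K}}
\newcommand{\GG}{\bm{G}}
\newcommand{\MM}{\bm{M}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}

\begin{document}

\title[Concepts under limited independence]{On the number of formal concepts under limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
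\subjclass[2020]{68T30 (06B99, 05C80, 60C05)}

\begin{abstract}
Sakurai proved that a large random formal context of size $n$ with independent entries of density $1/2$ has more than $n^{\log n}$ concepts on average; the true order is $n^{(1+o(1))\log_2 n}$.
We prove that $16$-wise independence of the entries already forces $n^{(1-o(1))\log_2 n}$ concepts with high probability, and we construct $15$-wise independent contexts with at most $n^{0.9999\log_2 n}$ concepts on average.
Under $4$-wise independence the sharp lower bound is $n^{(1/4-o(1))\log_2 n}$, whereas a $3$-wise independent context may have only four concepts.
The lower bounds extend to every constant density.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\noindent
How much randomness does it take to produce a large concept lattice?
When all entries of a cross table are independent, the number of concepts is well understood.
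Lhote, Rioult and Soulet~\cite{LRS05} studied the average number of frequent closed patterns, and Emilion and L\'evy~\cite{EL09} gave exact formulas for the mean and the variance of the number of concepts.
Sakurai~\cite[Theorem~5.1]{Sak21} proved that the mean eventually exceeds $n^{\log n}$ for contexts of density $1/2$ with $n$ objects and attributes in total.
Recently, Bodini~\cite{Bod26} determined the mean up to a factor $1+o(1)$ and proved concentration.
For an $n\times n$ table of constant density $q$, the number is $n^{(1+o(1))\log_{1/q}n}$.

These results start from the probability that a given rectangle is a concept.
For the relevant rectangles, this event involves on the order of $n\log n$ entries, so the computation says nothing if only a few entries at a time are known to be independent.
Such a hypothesis can indeed be too weak for related statistics.
Alon and Nussboim~\cite[\S3.3]{AN08} showed that the clique number of a dense random graph is preserved by $\Theta(\log^2 n)$-wise independence, but not by $t$-wise independence for any constant $t$.

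We show that the lower bound for concepts needs only a constant amount of independence, and we find the constant.
For every fixed $q$, a $16$-wise independent context has at least $n^{(1-o(1))\log_{1/q}n}$ concepts with high probability, and $4$-wise independence gives a quarter of this exponent (Theorem~\ref{thm:main}).
For $q=1/2$, none of the numbers $16$, $4$ and $1/4$ can be improved (Theorem~\ref{thm:sharp}).
For this density we also find the exact exponent when $16$-wise or $4$-wise independence holds only up to an error $n^{-\alpha}$.
Our results concern the leading term of the exponent, and not the finer terms of~\cite{Bod26}.

The lower bounds come from a deterministic criterion (Proposition~\ref{prop:det}), which also applies to Hadamard and Paley matrices (Corollary~\ref{cor:paley}).
The nearest deterministic work that we know is by Basak, Bhamidi, Chakraborty and Nobel~\cite{BBCN16}, who count subgraphs of logarithmic order in pseudorandom graphs, without a maximality condition.

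\section{Preliminaries}
\subsection{Formal concept analysis}
Our terminology follows Ganter and Wille~\cite{GW99}.
A \emph{context} $K=(G,M,I)$ has a set $G$ of \emph{objects}, a set $M$ of \emph{attributes} and a relation $I\subseteq G\times M$.
The elements of $G\times M$ are called \emph{cells}.
For $A\subseteq G$ and $B\subseteq M$, put
\[
A'=\{m\in M\mid A\times\{m\}\subseteq I\},\qquad
B'=\{g\in G\mid \{g\}\times B\subseteq I\}.
\]
A \emph{concept} is a pair $(A,B)$ with $A'=B$ and $B'=A$, and $\BB{K}$ is the set of all concepts.
They correspond bijectively to the \emph{intents}, which are the sets $A'$ with $A\subseteq G$.
Every intent of the subcontext on $G_0\times M_0$ is the intersection of $M_0$ with an intent of $K$.
Hence passing to a subcontext never increases the number of concepts.

\subsection{Asymptotic analysis}
For a real sequence $(x_N)$ and a positive sequence $(y_N)$, we write $x_N\lesssim y_N$ if $x_N\le N^{o(1)}y_N$.
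Implied constants and rates of convergence may depend on all parameters that are declared fixed.
Inequalities are asserted for sufficiently large $N$ or $n$, and $\log$ without a base is the natural logarithm.

\section{Random contexts}
As in~\cite{Sak21}, each element of $U=\{1,\dots,n\}$ becomes an object with probability $p$ and an attribute otherwise, and each cell receives a cross with probability $q$.
The difference is that we ask only any $t$ cells to be independent, and we allow an error.
The error is measured by the bias, in the manner of Naor and Naor~\cite{NN93}.

The numbers $p,q\in(0,1)$ are fixed throughout.
Random variables are set in bold, and $E(\bm{Z};F)$ is the expectation of $\bm{Z}$ times the indicator of an event $F$.

\begin{nts}\label{nts:entries}
The \emph{entries} of a context $(G,M,I)$ are
\[
x_{gm}=\begin{cases}1/q-1&\text{if }(g,m)\in I,\\-1&\text{otherwise,}\end{cases}
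\]
so that $q(1+x_{gm})$ is the indicator of $I$.
For $H\subseteq G\times M$, put $x^H=\prod_{(g,m)\in H}x_{gm}$.
\end{nts}

An entry takes two values, so each of its powers is an affine function of it.
Consequently, a product of boundedly many entries, with repetitions allowed, is a linear combination of monomials $x^H$.
Each such $H$ consists of cells of the product and includes every cell that occurs exactly once.
The coefficients depend only on $q$ and the multiplicities.
We refer to this as \emph{reducing} the product.

\begin{dfn}\label{dfn:ind}
Let $t\in\{1,2,\dots,\infty\}$ and $\varepsilon\ge0$.
Let $\KK=(\GG,\MM,\bm{I})$ be a random context in which $\GG$ contains each element of $U$ independently with probability $p$ and $\MM=U-\GG$.
We say that $\KK$ has \emph{size} $n$.
It is \emph{$(t,\varepsilon)$-independent} if
\[
\size[\big]{E(\bx^H\mid\GG=G)}\le\varepsilon
\]
for all $G\subseteq U$ and all $H\subseteq G\times(U-G)$ with $1\le\size{H}\le t$.
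\end{dfn}

The case $\varepsilon=0$ is ordinary $t$-wise independence of the crosses, and the $(\infty,0)$-independent context is the model of~\cite{Sak21}.
We take $\varepsilon=n^{-\alpha}$ with $0<\alpha\le\infty$, where $n^{-\infty}=0$.

\section{Number of concepts of balanced contexts}\label{sec:det}
In this section, contexts are deterministic and have $N$ objects and $N$ attributes.
For $g\in G$ and $J\subseteq M$, put
\[
\sigma(g)=\frac1N\sum_{m\in M}x_{gm},\qquad
\rho(J)=\frac1N\sum_{g\in G}\prod_{m\in J}x_{gm}.
\]

\begin{dfn}
Let $h\in\{1,2\}$.
A sequence of contexts $(K_N)$, with $N$ tending to infinity, is \emph{$h$-balanced} if
\begin{equation}\label{eq:bal}
\sum_{g\in G}\sigma(g)^2\lesssim1
\qquad\text{and}\qquad
\sum_{\size{J}=j}\rho(J)^{2h}\lesssim N^{j-h}\quad(1\le j\le2h).
\end{equation}
\end{dfn}

\begin{prop}\label{prop:det}
If $(K_N)$ is $h$-balanced, then
\[
\size{\BB{K_N}}\ge N^{(h^2/4-o(1))\log_{1/q}N}.
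\]
\end{prop}

We sample objects at random and show that, with reasonable probability, their common attributes are shared by few other objects.
Fix $\beta\in(0,1)$, an even integer $s\ge2/\beta$ and $\eta>0$.
Put
\[
a=\lfloor(1-\beta)\log_{1/q}N\rfloor,\qquad
\mu=Nq^a,\qquad
\lambda=\mu N^{\eta},\qquad
\theta=\min\{1,\,h-1+\beta\}.
\]
Since $\mu\ge N^\beta$, both $1/N$ and $N^{1-h}/\mu$ are at most $N^{-\theta}$.
Choose objects $\bm{g}_1,\dots,\bm{g}_a$ uniformly and independently, and consider the intent $\bS=\{\bm{g}_1,\dots,\bm{g}_a\}'$.
Let $F$ be the event that $\mu/16\le\size{\bS}\le\lambda$.

\begin{lem}\label{lem:key}
We have $P(F)\ge N^{-\eta}/20$ and $E(\size{\bS'};F)\lesssim N^{1-\theta+s\eta}$.
\end{lem}

Three lemmas prepare the proof.
The first explains why a bounded amount of independence suffices: the hypothesis on sets of at most $2h$ attributes propagates to larger sets.

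\begin{lem}\label{lem:mom}
For every fixed $j\ge1$,
\[
\sum_{\size{J}=j}\rho(J)^{2h}\lesssim N^{j-h}
\qquad\text{and}\qquad
\sum_{\size{J}=j}\rho(J)^{2}\lesssim N^{j-1}.
\]
\end{lem}

\begin{proof}
The second estimate equals the first if $h=1$, and follows from it by the Cauchy--Schwarz inequality if $h=2$.
For the first, we may assume $j>2h$.
Define $\rho$ on tuples of attributes by the same formula as on sets, and let $\Delta_j$ be the average of $\rho^{2h}$ over $M^j$.
Exchanging the order of summation gives
\[
\Delta_j=\frac1{N^{2h}}\sum_{g_1,\dots,g_{2h}\in G}\Bigl(\frac1N\sum_{m\in M}x_{g_1m}\cdots x_{g_{2h}m}\Bigr)^{j}.
\]
The inner averages are bounded, so $\Delta_j=O(\Delta_{2h})$.

By reduction, the value of $\rho$ at a $2h$-tuple is a linear combination, with bounded coefficients, of values $\rho(L)$.
Here $L$ consists of members of the tuple and includes those that occur once.
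The empty set can appear for only $O(N^h)$ tuples, and a given set of size $i\ge1$ for $O(N^{2h-i})$ tuples.
By \eqref{eq:bal},
\[
N^{2h}\Delta_{2h}\lesssim N^h+\sum_{i=1}^{2h}N^{2h-i}N^{i-h}\lesssim N^h.
\]
The sum in question is therefore at most $N^j\Delta_j\lesssim N^{j-h}$.
\end{proof}

Call $J\subseteq M$ \emph{regular} if $\size{\rho(L)}\le1/a$ for every nonempty $L\subseteq J$.
Call $J$ \emph{critical} if it is irregular but $J-\{m\}$ is regular for some $m\in J$.
For fixed $j\ge1$, Lemma~\ref{lem:mom} bounds the number of irregular $j$-sets by
\begin{equation}\label{eq:irr}
\sum_{i=1}^jN^{j-i}a^{2h}\sum_{\size{L}=i}\rho(L)^{2h}\lesssim N^{j-h}.
\end{equation}
For a $j$-set $J$, expanding $\prod_{m\in J}q(1+x_{gm})$ gives
\begin{equation}\label{eq:exact}
P(J\subseteq\bS)=\Bigl(\frac{\size{J'}}N\Bigr)^a
=q^{aj}\Bigl(1+\sum_{\emptyset\ne L\subseteq J}\rho(L)\Bigr)^a.
\end{equation}
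If $J$ is regular, then the inequality $\size{(1+z)^a-1}\le a\size{z}e^{a\size{z}}$ yields
\begin{equation}\label{eq:reg}
P(J\subseteq\bS)=q^{aj}\Bigl(1+O\Bigl(a\sum_{\emptyset\ne L\subseteq J}\size{\rho(L)}\Bigr)\Bigr)=O(q^{aj}).
\end{equation}
Let $\bR_j$ and $\bC_j$ be the numbers of regular and of critical $j$-subsets of $\bS$.

\begin{lem}\label{lem:tail}
For every fixed $j\ge1$,
\[
E(\bC_j)\lesssim\mu^jN^{-\theta}
\qquad\text{and}\qquad
E(\bR_j;\size{\bS}>\lambda)\lesssim\mu^jN^{-\theta}.
\]
\end{lem}

\begin{proof}
A critical $j$-set contains a regular $(j-1)$-set.
By \eqref{eq:irr} and \eqref{eq:reg},
\[
E(\bC_j)\lesssim N^{j-h}q^{a(j-1)}=\mu^{j-1}N^{1-h}\le\mu^jN^{-\theta}.
\]
Adding an element to a regular set produces a regular or a critical set, so
\[
(\size{\bS}-i)\bR_i\le(i+1)(\bR_{i+1}+\bC_{i+1}).
\]
Put $r=j+\lceil1/\eta\rceil$ and apply this for $i=j,\dots,r-1$.
When $\size{\bS}>\lambda$, we obtain
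\[
\bR_j=O\Bigl(\lambda^{j-r}\bR_r+\sum_{i=j+1}^r\lambda^{j-i}\bC_i\Bigr).
\]
By \eqref{eq:reg} we have $E(\bR_r)=O(\mu^r)$, and $\lambda^{j-r}\mu^r\le\mu^j/N$ by the choice of $r$.
Each remaining term has expectation $\lesssim\lambda^{j-i}\mu^iN^{-\theta}\le\mu^jN^{-\theta}$.
\end{proof}

\begin{lem}\label{lem:sym}
Let $z_1,\dots,z_r\in[-1/q,1/q]$ have sum $z$, and let $e_s$ be their $s$-th elementary symmetric polynomial.
Then
\[
-O(r^{s/2})\le e_s\le O(z^s+r^{s/2}),
\]
with constants depending only on $q$ and the even integer $s$.
\end{lem}

\begin{proof}
We may assume $r\ge1$.
The power sums of degrees $2,\dots,s$ are $O(r)$.
By Newton's identities, $s!\,e_s-z^s$ is thus a sum of boundedly many terms $O(\size{z}^ir^l)$ with $l\ge1$ and $i+2l\le s$.
Hence
\[
s!\,e_s=z^s+O\bigl(r\max\{\size{z},\sqrt r\}^{s-2}\bigr).
\]
If $\size{z}/\sqrt r$ exceeds a suitable constant, then $0\le e_s=O(z^s)$.
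Otherwise $\size{e_s}=O(r^{s/2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By \eqref{eq:irr}, at least $N/2$ singletons are regular.
By \eqref{eq:exact}, each of them lies in $\bS$ with probability at least $q^a(1-1/a)^a\ge q^a/4$.
Splitting according to $\size{\bS}$ and using Lemma~\ref{lem:tail}, we get
\[
\mu/8\le E(\bR_1)\le\mu/16+\lambda P(F)+o(\mu).
\]
This proves the first assertion.

For the second, consider the signed sum
\[
\bT=\sum_{J\subseteq\bS,\ \size{J}=s}\rho(J)=\bT_{\mathrm{reg}}+\bT_{\mathrm{irr}},
\]
divided according to whether $J$ is regular.
Below, $J$ ranges over the $s$-subsets of $M$.
By \eqref{eq:reg},
\[
q^{-as}E(\bT_{\mathrm{reg}})
=\sum_J\rho(J)-\sum_{J\text{ irregular}}\rho(J)
+O\Bigl(a\sum_J\sum_{\emptyset\ne L\subseteq J}\size{\rho(J)\rho(L)}\Bigr).
\]
Each of the three terms is $\lesssim N^{s-1}$ in absolute value.
For the first, Lemma~\ref{lem:sym} applied to every row gives the bound
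$O(N^{s-1}\sum_g\sigma(g)^s+N^{s/2})$, and $\sum_g\sigma(g)^s\lesssim1$ by \eqref{eq:bal}.
For the second, use \eqref{eq:irr}.
For the third, use $2\size{\rho(J)\rho(L)}\le\rho(J)^2+\rho(L)^2$ and Lemma~\ref{lem:mom}, noting that an $i$-set $L$ lies in at most $N^{s-i}$ sets $J$.
Thus $E(\bT_{\mathrm{reg}})\lesssim\mu^s/N$.
Since $\size{\bT_{\mathrm{reg}}}=O(\bR_s)$, Lemma~\ref{lem:tail} gives
\[
E(\bT_{\mathrm{reg}};\size{\bS}\le\lambda)\lesssim\mu^sN^{-\theta}.
\]
Every irregular set contains a critical set, namely any minimal irregular subset.
Hence $\size{\bT_{\mathrm{irr}}}=O(\sum_{j=1}^s\lambda^{s-j}\bC_j)$ when $\size{\bS}\le\lambda$.
Using Lemma~\ref{lem:tail} again, we conclude that
\begin{equation}\label{eq:T}
E(\bT;\size{\bS}\le\lambda)\lesssim\lambda^sN^{-\theta}.
\end{equation}

On the other hand, $N\bT$ is the sum over $g\in G$ of the $s$-th elementary symmetric polynomial of $(x_{gm})_{m\in\bS}$.
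For $g\in\bS'$, all these entries equal $1/q-1$.
Applying Lemma~\ref{lem:sym} to the other objects, we find
\[
N\bT\ge\Bigl(\frac1q-1\Bigr)^s\binom{\size{\bS}}{s}\size{\bS'}-O(N\size{\bS}^{s/2}).
\]
As $\beta s\ge2$, we have $\lambda^{s/2}\le\lambda^s/N$.
Therefore \eqref{eq:T} implies
\[
E\Bigl(\binom{\size{\bS}}{s}\size{\bS'};\size{\bS}\le\lambda\Bigr)\lesssim\lambda^sN^{1-\theta}.
\]
On $F$ the binomial coefficient is at least a positive constant times $\mu^s$, and $\lambda^s/\mu^s=N^{s\eta}$.
The second assertion follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Put $\Lambda=N^{1-\theta+(s+2)\eta}$.
By Lemma~\ref{lem:key} and Markov's inequality,
\[
P(\size{\bS'}\le\Lambda)\ge N^{-\eta}/20-N^{-2\eta+o(1)}\ge N^{-\eta}/40.
\]
If $\bS$ equals a given intent $B$, then all $\bm{g}_i$ lie in $B'$.
When $\size{B'}\le\Lambda$, this has probability at most $(\Lambda/N)^a$.
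Hence $\size{\BB{K_N}}\ge(N/\Lambda)^aN^{-\eta}/40$, and
\[
\liminf_{N\to\infty}\frac{\log_N\size{\BB{K_N}}}{\log_{1/q}N}\ge(1-\beta)\bigl(\theta-(s+2)\eta\bigr).
\]
Letting $\eta\to0$ with $\beta$ and $s$ fixed, we may replace the right-hand side by $(1-\beta)\theta$.
If $h=1$, then $\theta=\beta$, and we take $\beta=1/2$.
If $h=2$, then $\theta=1$, and we let $\beta\to0$.
\end{proof}

For $q=1/2$ the entries are signs, and we identify a context with its sign matrix.

\begin{cor}\label{cor:paley}
Every Hadamard matrix of order $N$ has at least $N^{(1/4-o(1))\log_2N}$ concepts.
For an odd prime power $N$, the Paley context, in which $G=M=\F_N$ and $(g,m)\in I$ if $g-m$ is a nonzero square, has at least $N^{(1-o(1))\log_2N}$ concepts.
\end{cor}

\begin{proof}
For a Hadamard matrix, orthogonality gives $\sum_g\sigma(g)^2=\sum_m\rho(\{m\})^2=1$ and $\rho(J)=0$ for $\size{J}=2$.
So any sequence of Hadamard matrices is $1$-balanced.
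For the quadratic character $\chi$ and nonempty $J\subseteq\F_N$, Weil's bound \cite[Theorem~5.41]{LN97} states that
$\size{\sum_g\prod_{m\in J}\chi(g-m)}\le(\size{J}-1)\sqrt N$.
Hence the Paley contexts satisfy $\rho(J)=O(N^{-1/2})$ for $1\le\size{J}\le4$.
Also $\sigma(g)=-1/N$, so they are $2$-balanced.
\end{proof}

\section{Asymptotic lower bound}
We now return to random contexts.
The cases $h=1$ and $h=2$ of our main lower bound concern $4$ and $16$ cells, respectively.

\begin{thm}\label{thm:main}
Fix $p,q\in(0,1)$, $h\in\{1,2\}$, $0<\alpha\le\infty$ and $c<\min\{\alpha,h\}^2/4$.
Let $\KK_n$ be a $(4h^2,n^{-\alpha})$-independent random context of size $n$.
Then
\[
P\bigl(\size{\BB{\KK_n}}\ge n^{c\log_{1/q}n}\bigr)\to1\qquad(n\to\infty).
\]
In particular, this holds for every $c<1$ under $16$-wise independence, and for every $c<1/4$ under $4$-wise independence.
\end{thm}

\begin{proof}
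Put
\[
N=\Bigl\lfloor\tfrac12\min\{p,1-p\}\,n^{\min\{1,\alpha/h\}}\Bigr\rfloor,
\]
so that $n^{-\alpha}\le N^{-h}$.
With probability tending to one, there are at least $N$ objects and $N$ attributes.
Condition on such a value of $\GG$, and pass to the subcontext on the first $N$ objects and the first $N$ attributes.

Let $1\le\size{J}\le2h$.
Then $\rho(J)^{2h}$ is an average of $N^{2h}$ products, indexed by $2h$-tuples of objects, and each product has at most $4h^2$ entries.
If some object occurs exactly once in the tuple, then the product reduces to monomials $\bx^H$ with $1\le\size{H}\le4h^2$, so its expectation is $O(n^{-\alpha})$.
There are $O(N^h)$ other tuples.
Thus $E(\rho(J)^{2h})=O(N^{-h})$, and in the same way $E(\sigma(g)^2)=O(1/N)$.

By Markov's inequality, with probability $1-O(1/\log N)$ all the inequalities \eqref{eq:bal} hold with $\log N$ as the factor $N^{o(1)}$.
For each $N$, take a context with the fewest concepts among those satisfying these inequalities.
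Proposition~\ref{prop:det}, applied to this sequence, shows that all such contexts have at least
\[
N^{(h^2/4-o(1))\log_{1/q}N}=n^{(\min\{\alpha,h\}^2/4-o(1))\log_{1/q}n}
\]
concepts.
\end{proof}

No amount of independence gives a constant above $1$.
This follows from \cite[Theorem~3.3]{Bod26}, but a short argument is enough here.
Take an $n\times n$ table with independent entries and put $k=\log_{1/q}n$.
At most $2(n+1)^k$ concepts have a side of size at most $k$.
The expected number of the others is at most the sum of $n^{a+b}q^{ab}=n^kq^{(a-k)(b-k)}$ over $k<a,b\le n$.
So the expected number of concepts is at most
\begin{equation}\label{eq:iid}
2(n+1)^k+n^{k+2}=n^{(1+o(1))\log_{1/q}n}.
\end{equation}

\section{Sharpness of the lower bound}
In this section $p=q=1/2$ and $k=\log_2n$.

\begin{thm}\label{thm:sharp}
Fix $t$ and $0<\alpha\le\infty$.
Write the infimum of $E(\size{\BB{\KK}})$, over all $(t,n^{-\alpha})$-independent random contexts of size $n$ with $p=q=1/2$, as $n^{c_n\log_2n}$.
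\begin{enumerate}
\item If $t\le3$, then the infimum is at most $4$.
\item If $4\le t\le7$, then $c_n\to\min\{\alpha,1\}^2/4$.
\item If $8\le t\le15$, then
$\min\{\alpha,1\}^2/4-o(1)\le c_n\le\min\{\alpha^2/4,\,0.9999\}+o(1)$.
\item If $16\le t\le\infty$, then $c_n\to\min\{\alpha,2\}^2/4$.
\end{enumerate}
\end{thm}

It suffices to give the examples as random $n\times n$ sign matrices $\bx$.
We call such a matrix $(t,\varepsilon)$-independent if $\size{E(\bx^H)}\le\varepsilon$ for $1\le\size{H}\le t$.
Restricting it to $\GG\times\MM$, with $\GG$ independent of $\bx$, gives a $(t,\varepsilon)$-independent context with no more concepts.

We view a set $H$ of cells as a bipartite graph without isolated vertices, and write $v(H)$ for its number of vertices.
It is \emph{even} if all its degrees are even.
A \emph{square} is a cycle of length four.
The first examples use standard inner-product constructions; compare \cite[Theorem~4]{AN08} for an example similar to (a).

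\begin{lem}\label{lem:linear}
There are random $n\times n$ sign matrices of each of the following kinds.
\begin{enumerate}
\item[(a)] $(3,0)$-independent, with at most $4$ concepts.
\item[(b)] $(7,0)$-independent, with at most $2^{(1/4+o(1))k^2}$ concepts.
\item[(c)] $(\infty,n^{-\alpha})$-independent, with at most $2^{(\alpha^2/4+o(1))k^2}$ concepts, for any fixed $\alpha<\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\bm{\xi}_g$ and $\bm{\zeta}_m$ be independent uniform elements of $\F_2$.
For (a), take $\bx_{gm}=(-1)^{\bm{\xi}_g+\bm{\zeta}_m}$.
Then $E(\bx^H)=0$ unless $H$ is even, and a nonempty even graph has at least four edges.
There are at most two distinct rows, hence at most four intents.

If $x_{gm}=(-1)^{u_g\cdot w_m}$ with $u_g,w_m\in\F_2^d$, then $A'$ depends only on the span of $\{u_g\mid g\in A\}$.
The number of concepts is then at most the number of subspaces of $\F_2^d$, which is $2^{d^2/4+O(d)}$.

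For (b), let $d=\lceil k\rceil$, fix distinct vectors $u_g\in\F_2^d$, choose the $\bw_m$ uniformly and independently, and take
$\bx_{gm}=(-1)^{u_g\cdot\bw_m+\bm{\xi}_g+\bm{\zeta}_m}$.
The exponent is the inner product of $(u_g,\bm{\xi}_g,1)$ and $(\bw_m,1,\bm{\zeta}_m)$ in $\F_2^{d+2}$, which bounds the number of concepts.
Again $E(\bx^H)=0$ unless $H$ is even.
A nonempty even graph with at most seven edges has at least two attributes, so some attribute $m$ has degree two.
Its neighbors have distinct vectors, and averaging over $\bw_m$ gives zero.

For (c), let $d=\lceil\alpha k\rceil$ and $\bx_{gm}=(-1)^{\bu_g\cdot\bw_m}$, with all vectors uniform and independent.
Let $m$ be an attribute of $H$.
Averaging $\bx^H$ over $\bw_m$ gives zero unless the vectors of the neighbors of $m$ sum to zero, which has probability $2^{-d}\le n^{-\alpha}$.
\end{proof}

The remaining example separates $15$ from $16$.

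\begin{lem}\label{lem:fifteen}
For large $n$, there is a $(15,0)$-independent random $n\times n$ sign matrix with at most $2^{0.9999k^2}$ concepts on average.
\end{lem}

We start from an inner-product matrix of dimension slightly below $2k$, cancel its main bias by planting weakly biased blocks, and remove the remaining bias inside a small corner.
Put
\[
d=\lceil1.98k\rceil,\qquad D=2^d,\qquad r=\lceil n^{0.4}\rceil,\qquad\pi=k(rD)^{-1/4},
\]
and note that $r\pi=O(n^{-0.19})$.
Let $g\mapsto\bu_g$ and $m\mapsto\bw_m$ be independent uniformly random \emph{injections} into $\F_2^d$, and put
\[
\psi(H)=E\Bigl(\prod_{(g,m)\in H}(-1)^{\bu_g\cdot\bw_m}\Bigr).
\]
For a connected graph $C$, let $\tau(C)$ be $1/D$ if $C$ is a square and $0$ otherwise.

\begin{lem}\label{lem:psi}
If $H$ is even and $\size{H}\le15$, then
\[
\psi(H)=\prod_C(-\tau(C))+O(D^{-(v(H)+1)/4}),
\]
where $C$ runs over the components of $H$.
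In particular, $\psi(H)=O(D^{-v(H)/4})$.
\end{lem}

\begin{proof}
We use induction on $v(H)$, the empty graph being trivial.
A nonempty bipartite graph of minimum degree at least four has at least $16$ edges.
So $H$ has a vertex of degree two, by symmetry an attribute $m$, with neighbors $g_1$ and $g_2$.
Let $m_1,\dots,m_l$ be the other attributes of $H$.
Given the vectors of all other vertices of $H$, the vector $\bw_m$ is uniform on the $D-l$ vectors different from the $\bw_{m_i}$.
Since $\bu_{g_1}\ne\bu_{g_2}$, the sum of $(-1)^{(\bu_{g_1}+\bu_{g_2})\cdot w}$ over all $w\in\F_2^d$ is zero.
Therefore
\[
\psi(H)=-\frac1{D-l}\sum_{i=1}^l\psi(H_i),
\]
where $H_i$ is the symmetric difference of $H$ and the square $\{g_1,g_2\}\times\{m,m_i\}$.

Each $H_i$ is even, has at most $\size{H}$ edges, and has lost the vertex $m$.
It can lose only vertices of this square, and it loses all four exactly when the square is a component of $H$.
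By induction, the terms that lose at most three vertices contribute $O(D^{-1-(v(H)-3)/4})$, which is the stated error.
If the component of $m$ is not a square, there are no other terms.
If it is a square, there is exactly one other term, and the induction hypothesis for that term gives the formula.
\end{proof}

Give each object and each attribute a \emph{color} in $\{0,1,\dots,r\}$, each nonzero color having probability $\pi$.
Take uniform bits $\bm{\xi}_g$ and $\bm{\zeta}_m$.
All colors and bits are independent of one another and of the injections.
Given these data, let the signs $\by_{gm}$ be independent with means
\[
(-1)^{\bm{\xi}_g+\bm{\zeta}_m}\times
\begin{cases}
(-1)^{\bu_g\cdot\bw_m}&\text{if $g$ and $m$ both have color $0$,}\\
1/k&\text{if $g$ and $m$ have the same nonzero color,}\\
0&\text{otherwise.}
\end{cases}
\]

\begin{lem}\label{lem:cancel}
Let $1\le\size{H}\le15$.
Then $E(\by^H)=O(D^{-v(H)/4}n^{-0.19})$, and $E(\by^H)=0$ unless $H$ is even.
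\end{lem}

\begin{proof}
Averaging over the bits gives the last assertion, so let $H$ be even.
Only colorings that are constant on each component contribute.
Hence
\[
E(\by^H)=\sum_{H_0}(1-r\pi)^{v(H_0)}\psi(H_0)\prod_{C\not\subseteq H_0}r\pi^{v(C)}k^{-\size{C}},
\]
where $H_0$ runs over the unions of components of $H$, and $C$ over the remaining components.
The factor belonging to a square $C$ is exactly $1/D$.
Any other connected even bipartite graph has $\size{C}\ge v(C)\ge6$, so its factor is at most
$r(rD)^{-v(C)/4}\le n^{-0.2}D^{-v(C)/4}$.
By Lemma~\ref{lem:psi} and $r\pi=O(n^{-0.19})$, the sum is within $O(D^{-v(H)/4}n^{-0.19})$ of
\[
\sum_{H_0}\prod_{C\subseteq H_0}(-\tau(C))\prod_{C\not\subseteq H_0}\tau(C)
=\prod_C\bigl(\tau(C)-\tau(C)\bigr)=0.\qedhere
\]
\end{proof}

The next lemma adapts the duality argument of O'Donnell and Zhao~\cite[\S3.1]{OZ18}.
It uses the inequality $\lVert Q\rVert_2\le e^t\lVert Q\rVert_1$ for polynomials $Q$ of degree at most $t$ in independent uniform signs \cite[Theorem~9.22]{OD14}.

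\begin{lem}\label{lem:dual}
Let $Z$ be a finite set, and let real numbers $\gamma(H)$ be given for $H\subseteq Z$ with $1\le\size{H}\le15$.
If $\sum_H\gamma(H)^2\le e^{-30}$, then there is a distribution on $\{\pm1\}^Z$, of density at most $2$ relative to the uniform one, under which each of these monomials $x^H$ has mean $\gamma(H)$.
\end{lem}

\begin{proof}
On the polynomials of degree at most $15$, define a linear functional by $\varphi(1)=0$ and $\varphi(x^H)=\gamma(H)$.
Then $\size{\varphi(Q)}\le e^{-15}\lVert Q\rVert_2\le\lVert Q\rVert_1$.
By the Hahn--Banach theorem, there is a function $f$ with $\size{f}\le1$ such that $\varphi(Q)$ is the uniform average of $fQ$.
The density $1+f$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fifteen}]
\emph{The matrix.}
Independently of $\by$ and its data, \emph{mark} a uniformly random set of $\lceil n^{0.99}\rceil$ objects and an independent such set of attributes.
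Put $\bx_{gm}=\by_{gm}$ if neither $g$ nor $m$ is marked.
If exactly one is marked, let $\bx_{gm}$ be a fresh uniform sign.
Fill the \emph{corner}, where both are marked, with an independent sample from a distribution given by Lemma~\ref{lem:dual}.
Its moments $\gamma(H)$, which we now choose, will depend only on the isomorphism type of $H$ with its two sides distinguished.

Put $\gamma(\emptyset)=1$.
A cell with exactly one marked end makes the conditional mean of $\bx^H$ vanish, so
\begin{equation}\label{eq:corner}
E(\bx^H)=\sum_{(H_1,H_2)}\omega(H_1,H_2)\,\gamma(H_1)\,E(\by^{H_2}).
\end{equation}
Here the sum runs over the ordered decompositions of $H$ into two vertex-disjoint, possibly empty graphs, and $\omega(H_1,H_2)$ is the probability that all vertices of $H_1$ and none of $H_2$ are marked.
Note that $\omega(H_1,H_2)\le\omega(H_1,\emptyset)$ and $1/\omega(H,\emptyset)=O(n^{0.01v(H)})$.

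For $1\le\size{H}\le15$, define $\gamma(H)$ recursively by requiring the right-hand side of \eqref{eq:corner} to be zero.
By Lemma~\ref{lem:cancel} and induction on $\size{H}$, we have $\gamma(H)=0$ unless $H$ is even, and
\[
\omega(H,\emptyset)\gamma(H)=O(D^{-v(H)/4}n^{-0.19}).
\]
An even bipartite graph has an even number of edges, so the relevant graphs satisfy $v(H)\le\size{H}\le14$.
The corner contains $O(n^{0.99v})$ graphs with $v$ vertices, and $D\ge n^{1.98}$.
Summing over the nonempty graphs in the corner, we get
\[
\sum_H\gamma(H)^2=\sum_{v\le14}O\bigl(n^{0.99v}\,n^{0.02v}\,n^{-0.99v}\,n^{-0.38}\bigr)=O(n^{-0.1}).
\]
Thus Lemma~\ref{lem:dual} applies, and $\bx$ is $(15,0)$-independent.

\emph{Encoding the concepts.}
The density of the corner is at most $2$.
At the cost of a factor $2$ in the expected number of concepts, we may therefore suppose that the corner is uniform.

Call an object or attribute \emph{ordinary} if it is unmarked and has color $0$, and \emph{special} otherwise.
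Any $j$ given objects and attributes are all special with probability at most
$(r\pi+\lceil n^{0.99}\rceil/n)^j\le(2n^{-0.01})^j$.
Call $(\bu_g,\bm{\xi}_g,1)$ and $(\bw_m,1,\bm{\zeta}_m)$ the \emph{labels} of $g$ and $m$.
They lie in $\F_2^{d+2}$ and are independent of the colors and marks.
An ordinary object has an ordinary attribute exactly when their labels are orthogonal.
Given all labels, colors and marks, the cells with a special end are independent, and each is a cross with probability at most $q_*=(1+1/k)/2$.

For a concept $(A,B)$, let $A_1$ be the set of special elements of $A$.
Choose a set $A_0$ of ordinary elements of $A$ whose labels form a basis for the span of the labels of all ordinary elements of $A$.
Define $B_1$ and $B_0$ likewise.
Put $a_i=\size{A_i}$, $b_i=\size{B_i}$, $a=a_0+a_1$ and $b=b_0+b_1$.
The two spans are orthogonal, so
\begin{equation}\label{eq:dim}
a_0+b_0\le d+2\le1.98k+3.
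\end{equation}
Moreover, whenever $A_0\cup A_1\subseteq V\subseteq A$,
\begin{equation}\label{eq:decode}
B=B_1\cup\{m\in V'\mid m\text{ is ordinary}\}.
\end{equation}
We distinguish two cases by means of $\ell=\lceil0.995k\rceil$.

\emph{Concepts with $a<\ell$ or $b<\ell$.}
By symmetry, consider $a<\ell$.
At most $(n+1)^\ell$ concepts have $\size{A}<\ell$.
For the others we can take $\size{V}=\ell$ in \eqref{eq:decode}, so the concept is determined by $V$ and a set $B_1\subseteq V'$ of special attributes.
The expected number of such pairs is at most
\[
n^\ell\sum_{j\ge0}\bigl(2n^{0.99}q_*^{\,\ell}\bigr)^j\le2n^\ell,
\]
because $q_*^{\,\ell}=O(n^{-0.995})$.
This case contributes at most $2^{0.995k^2+O(k)}$.

\emph{Concepts with $a,b\ge\ell$.}
By \eqref{eq:decode}, the quadruple $(A_0,A_1,B_0,B_1)$ determines the concept.
Fix a candidate quadruple, and suppose that the labels of $A_0$ are linearly independent.
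Reveal the labels of $B_0$ one at a time.
Each is uniform on at least $2(D-n)\ge D$ vectors, of which at most $2^{d+2-a_0}$ are orthogonal to all labels of $A_0$.
So the expected number of concepts with given sizes $a_0,a_1,b_0,b_1$ is at most
\[
n^{a+b}\,(2n^{-0.01})^{a_1+b_1}\,(4\cdot2^{-a_0})^{b_0}\,q_*^{\,ab-a_0b_0}.
\]
Each of $a$, $b$ and $k$ is $O(ab/k)$.
By \eqref{eq:dim}, the binary logarithm of this bound is at most
\begin{multline*}
k(a+b)-0.01k(a+b-1.98k)-ab+O(ab/k)\\
=0.9999k^2-(a-0.99k)(b-0.99k)+O(ab/k).
\end{multline*}
Since $a,b\ge0.995k$, we have $a-0.99k\ge a/200$ and $b-0.99k\ge b/200$.
The logarithm is therefore at most $(0.9999-10^{-5})k^2$ for large $n$.
There are at most $(n+1)^4$ choices of the sizes.
Both cases together contribute $o(2^{0.9999k^2})$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The lower bounds follow from Theorem~\ref{thm:main}, applied to contexts whose average is within a factor $2$ of the infimum.
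For the upper bounds, note that $(t,\varepsilon)$-independence is preserved when $t$ decreases or $\varepsilon$ increases.
Lemma~\ref{lem:linear}(a) gives (1).
Lemma~\ref{lem:linear}(c) gives $c_n\le\alpha^2/4+o(1)$ for every $t$.
The remaining bounds $1/4+o(1)$, $0.9999$ and $1+o(1)$ come from Lemma~\ref{lem:linear}(b), Lemma~\ref{lem:fifteen} and \eqref{eq:iid}, respectively.
\end{proof}

\begin{table}[hbtp]
\centering
\begin{tabular}{lcccc}
\toprule
$t$ & $1,2,3$ & $4,\dots,7$ & $8,\dots,15$ & $16,\dots,\infty$\\
\midrule
$c_n$, up to $o(1)$ & $0$ & $1/4$ & between $1/4$ and $0.9999$ & $1$\\
\bottomrule\\
\end{tabular}
\caption{The exponent forced by exact $t$-wise independence.}
\label{tbl:exp}
\end{table}

Table~\ref{tbl:exp} displays the case $\alpha=\infty$.
On this scale, Sakurai's bound $n^{\log n}$ corresponds to the constant $\log2=0.693\cdots$.
For $t\ge16$, his inequality therefore holds for all large $(t,n^{-\alpha})$-independent contexts if $\alpha>2\sqrt{\log2}=1.665\cdots$, and it can fail if $\alpha<2\sqrt{\log2}$.

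\section{Conclusions}
We asked how far the independence hypothesis behind the superpolynomial lower bound can be weakened.
At density $1/2$, exact $t$-wise independence forces superpolynomially many concepts if and only if $t\ge4$, and it forces the exponent of the fully independent model if and only if $t\ge16$.
The two thresholds are the numbers of cells in a $2\times2$ and a $4\times4$ subtable.
For $8\le t\le15$ and $\alpha>1$, the exact exponent remains undetermined, and the constant $0.9999$ has not been optimized.
In particular, we do not know whether $15$-wise independence implies the bound $n^{\log n}$.

\end{document}
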